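# EXACT RATES AND DESIGN-ADAPTIVE SPLINE ESTIMATORS FOR THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the prediction of a scalar response from a fully observed random curve when the functional coefficient is Hölder of order $p$, with $p$ at most the spline degree. The errors need only be orthogonal to the curve and have a bounded conditional second moment, so the linear model may be misspecified. We first consider the B-splines estimator with a roughness penalty of order $m\ge1$. For bounded curves whose covariance is nondegenerate on the unpenalized polynomials, we find the exact order of its worst-case error for every number of knots and every smoothing parameter in $[1/n,1]$. With deterministic tuning, it can reach the minimax rate $n^{-(2p+1)/(2p+2)}$ if and only if $m=p$. We then construct a spline estimator that does not use $p$, the Hölder constant, the noise level or the covariance operator. Given enough knots and a bound on the curves, it attains the minimax rate of each bounded design, for all such $p$ at once. No condition on eigenvalues or eigenfunctions is needed, and no logarithmic factor is lost. For some designs depending on $n$, the roughness penalty is worse by a power of $n$, however it is tuned.

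*Key words and phrases:* Adaptation, functional linear model, Hölder class, Kolmogorov width, minimax rate, misspecification, splines.

## 1. Introduction

Spectra, temperature records and other signals are often used to predict a single number. The simplest description of such data is the functional linear model

$$Y=\int_0^1\alpha(t)X(t)\,dt+\varepsilon ,\tag{1}$$

in which $\alpha$ is estimated from independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$.

Cardot, Ferraty and Sarda (2003), hereafter CFS, studied a spline estimator with $k$ knot intervals and a penalty $\rho\|\beta^{(m)}\|^2$. In their Theorem 3.1 the curves are bounded, $\alpha$ is Hölder of order $p$, and (1) may be only the best linear approximation to the regression. For $\rho\sim n^{-(1-\delta_0)/2}$ with $0<\delta_0<1$, they bound the squared prediction error by

$$O_p\big(k\rho^{-1}n^{-1}+k^{-2p}+\rho k^{2(m-p)}+\rho\big),\tag{2}$$

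which gives the rate $n^{-2p/(4p+1)}$ when $m\le p$.

Later optimality results mostly concern ellipsoids. For integer $p$ and errors independent of the curves, Crambes, Kneip and Sarda (2009) obtain the rate $n^{-(2p+a)/(2p+a+1)}$ with smoothing splines. They impose regularity and moment conditions under which the covariance eigenvalues are $O(j^{-a})$, $a\ge2$, and their optimality is over a class of designs. Cai and Yuan (2012) find the minimax rate over a ball of a reproducing kernel Hilbert space, when an operator built from the kernel and the covariance has polynomially decaying eigenvalues. Comte and Johannes (2012) adapt over ellipsoids under a condition linking the covariance to a fixed basis. Pathak, Wainwright and Xiao (2024) treat a given ellipsoid under a general random design, and Yan and Yao (2026) treat discretely observed curves in the kernel setting. These results do not determine the Hölder rate of a given design, which can be polynomially faster than its Sobolev rate (Corollary 4.1).

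We improve the theorem of CFS in two ways. First, for their estimator and $1/n\le\rho\le1$, we replace (2) by

$$\Psi_n(k,\rho)=\frac{\min\{k,\rho^{-1/(2m+1)}\}}{n}+k^{-2p}+\rho^{\min(1,p/m)},\tag{3}$$

and we show that this order is exact in the worst case. For $m=p$ the upper bound is close to what follows from Crambes, Kneip and Sarda (2009) and the ridge regression theory of Caponnetto and De Vito (2007). The new information is that every other order $m$ loses a power of $n$. This differs from ordinary nonparametric regression, where $m>p$ still permits the optimal rate (Huang and Su (2021)).

Second, and this is our main result, we give one estimator that attains the minimax rate of every bounded design, simultaneously for all Hölder orders up to the spline degree. It does so with unknown covariance, with two moments for the errors, and under misspecification.

The second result expresses the minimax rate through Kolmogorov widths. The link between widths and minimax risk goes back to Donoho, Liu and MacGibbon (1990) for hyperrectangles. Juditsky and Nemirovski (2018) and Neykov (2025) treat non-diagonal Gaussian problems by convex programming, up to logarithmic factors. We prove the finite-dimensional inequality that we need in Section 6, and we credit other borrowed tools where they are used.

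Section 2 gives the assumptions. Sections 3 and 4 treat the two estimators. Proofs are in Sections 5 and 6.

## 2. The Functional Linear Model

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. We assume $E\|X\|^2<\infty$. The operator $\Gamma\beta=E(\langle\beta,X\rangle X)$ is the covariance operator when $X$ is centered, and its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. Errors are measured by

$$\|\beta\|_\Gamma^2=E\langle\beta,X\rangle^2,$$

whose empirical version is denoted by $\|\beta\|_n^2$. The law of $X$ is called the design.

For $p>0$, write $p=p'+\nu$ with $p'$ an integer and $0<\nu\le1$. The Hölder ball $\mathcal H_p(L)$ consists of the functions $\beta$ such that

$$\|\beta^{(i)}\|_\infty\le L\quad(0\le i\le p'),\qquad|\beta^{(p')}(x)-\beta^{(p')}(y)|\le L|x-y|^\nu .$$

Put $\mathcal H_p=\mathcal H_p(1)$. These balls decrease as $p$ increases. Let $R\ge1$. We use the following assumptions.

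(A.1) $\|X\|\le R$ a.s.

(A.2) $E(\varepsilon X)=0$ and $E(\varepsilon^2\mid X)\le\sigma^2$ a.s.

(A.3) $\alpha\in\mathcal H_p(L)$.

When $p>0$, hypotheses (H.1)–(H.3) of CFS imply (A.1)–(A.3) for suitable constants. We do not require $E(\varepsilon\mid X)=0$. In Section 4, (A.1) is weakened to

(A.1′) $nE\big(\|X\|^2\mathbf 1\{\|X\|>R\}\big)\le R^2$.

For a set of functions $\mathcal F$ and a nonnegative quadratic form $Q$, let

$$w(\mathcal F,Q)=\inf_V\Big\{\dim V+\sup_{\beta\in\mathcal F}\inf_{v\in V}Q(\beta-v)\Big\},$$

where $V$ runs over finite-dimensional linear spaces. Our benchmark is

$$r_n(p,\Gamma)=\frac1n\,w\big(\mathcal H_p,\,n\|\cdot\|_\Gamma^2\big)=\min_{j\ge0}\Big\{\frac jn+d_j^2\Big\},\tag{4}$$

where $d_j$ is the $j$th Kolmogorov width of $\mathcal H_p$ for $\|\cdot\|_\Gamma$.

Finally, $S_{qk}$ is the $(q+k)$-dimensional space of $C^{q-1}$ splines of degree $q$ with interior knots $1/k,\dots,(k-1)/k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

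## 3. B-splines with a Roughness Penalty

The estimator $\widehat\alpha_{PS}$ of CFS minimizes

$$\frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,X_i\rangle\big)^2+\rho\|\beta^{(m)}\|^2,\qquad\beta\in S_{qk}.\tag{5}$$

Polynomials of degree less than $m$ are not penalized. In this section we therefore assume, for some $c_0>0$,

(A.4) $\|\pi\|_\Gamma^2\ge c_0\|\pi\|^2$ for every polynomial $\pi$ of degree less than $m$.

This holds whenever $\Gamma$ is injective, and CFS use it as their inequality (28).

Let $\mathcal M$ be the set of models satisfying (A.1)–(A.4) with $R=L=\sigma=1$ and $c_0=1/(2m)$, in which $X$ is centered and $\varepsilon$ is standard normal and independent of $X$.

**Theorem 3.1.** *Let $1\le m\le q$ and $0<p\le q$. Let $k\ge1$ and $\rho\in[1/n,1]$ be deterministic.*

(i) *Under* (A.1)–(A.4) *there is an event $\mathcal E$, determined by the curves, such that $P(\mathcal E^c)\le Ce^{-cn}$, problem* (5) *has a unique solution on $\mathcal E$, and*
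$$E\big(\|\widehat\alpha_{PS}-\alpha\|_\Gamma^2\,\mathbf 1_{\mathcal E}\big)\le C\,\Psi_n(k,\rho).$$
*The constants depend only on $p,q,R,\sigma,L,c_0$.*

(ii) *There are $c>0$ and $n_0$, depending only on $p$ and $q$, such that for each $n\ge n_0$ some model in $\mathcal M$ satisfies*
$$P\big(\|\widehat\alpha_{PS}-\alpha\|_\Gamma^2\ge c\,\Psi_n(k,\rho)\big)\ge c .$$

**Corollary 3.1.** *For $1\le m\le q$ and $0<p\le q$, define*

$$\kappa=\begin{cases}\max\Big\{\dfrac{2p}{2p+1},\ \dfrac{2m+1}{2m+2}\Big\},& m\le p,\\[3mm]\min\Big\{\dfrac pm,\ \dfrac{p(2m+1)}{p(2m+1)+m}\Big\},& m>p.\end{cases}$$

*The infimum of $\Psi_n(k,\rho)$ over $k\ge1$ and $\rho\in[1/n,1]$ is of order $n^{-\kappa}$. No other deterministic tuning does better: for all $k\ge1$ and all $\rho>0$, Theorem* 3.1 (ii) *holds with $n^{-\kappa}$ in place of $\Psi_n(k,\rho)$.*

**Remark 1.** Part (i) implies $E(\|\widehat\alpha_{PS}-\alpha\|_\Gamma^2\mid X_1,\dots,X_n)=O_p(\Psi_n)$. This contains (2), because $\rho^{p/m}\le k^{-2p}+\rho k^{2(m-p)}$ for $m>p$. For $m=p=2$ the rate improves from $n^{-4/9}$ to $n^{-5/6}$. Part (i) also holds for $m=0$ if $\log(2k)/n\le\rho\le1$, with the last term of (3) read as $\rho$.

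**Remark 2.** The minimax exponent over $\mathcal M$ is $(2p+1)/(2p+2)$ (Corollary 4.1), and $\kappa$ equals it exactly when $m=p$. Thus no order of penalty is optimal when $p$ is not an integer. For a Lipschitz coefficient and the usual choice $m=2$, one gets $\kappa=1/2$ instead of $3/4$. An exponent analogous to $p/m$ appears in upper bounds for kernel ridge regression (Fischer and Steinwart (2020)). Here it is shown to be a real limitation of the estimator.

## 4. Splines Adapted to the Design

We now let the curves determine the spaces in which the coefficient is fitted. The inputs are a degree $q\ge1$, a number $k=2^h$ with $h\ge1$ an integer, and the level $R$.

For $p=p'+\nu\in(0,q]$, we attach coordinates $\theta$ to each $\beta\in S_{p'+1,k}$. The first ones are $\beta(0),\dots,\beta^{(p')}(0)$. The other $k$ describe the piecewise linear function $g=\beta^{(p')}$.

- If $\nu=1$, they are the slopes of $g$.
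- If $\nu<1$, they are $g(1)-g(0)$ and the numbers $2^{\ell\nu}\{g(\frac{x+y}2)-\frac{g(x)+g(y)}2\}$, where $[x,y]$ runs over the dyadic intervals of length $2^{-\ell}$, $0\le\ell<h$.

Let $\mathcal B_p$ be the set of these splines with $\max_j|\theta_j|\le1$.

For a positive semidefinite matrix $K$, let $\Sigma$ solve the concave maximization problem

$$\max\big\{\log\det(I+K^{1/2}\Sigma K^{1/2}):\ \Sigma\succeq0,\ \Sigma_{jj}\le1\text{ for all }j\big\}.\tag{6}$$

This is the capacity problem for a Gaussian channel with a power constraint on each input (see Yu and Lan (2007)). With $G=K^{1/2}\Sigma K^{1/2}$, put $\mathrm{df}(K)=\mathrm{tr}\,G(I+G)^{-1}$. Let $V(K)$ be the span of the eigenvectors of $\Sigma K$ whose eigenvalues exceed one.

Take five disjoint blocks $I_1,\dots,I_5$ of $N=\lfloor n/5\rfloor$ observations, and put $\widetilde X_i=X_i\mathbf 1\{\|X_i\|\le R\}$. Let $E_\ell$ denote averaging over the dyadic intervals of length $2^{-\ell}$. Define

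$$\Omega(\beta)=R^2\Big(\|\beta\|^2+\sum_{\ell\ge0}\|\beta-E_\ell\beta\|^2\Big),$$

$$Q_b(\beta)=\sum_{i\in I_b}\langle\beta,\widetilde X_i\rangle^2+\Omega(\beta),\qquad\mathcal L_b(\beta)=\sum_{i\in I_b}\big(Y_i-\langle\beta,\widetilde X_i\rangle\big)^2+\Omega(\beta).$$

Put $D_j=2^jR^2$ for $0\le j\le\lceil\log_2(q+k)\rceil$. The estimator is built in three steps.

1. For each $p$ in the grid $\{1/h,2/h,\dots,q\}$, let $K_p$ be the matrix of $Q_1$ in the coordinates attached to $p$. Let $p_j$ be the smallest grid point with $\mathrm{df}(K_{p_j})\le D_j$, and let $V_j$ be the space of splines with coordinates in $V(K_{p_j})$. If there is no such point, let $V_j=\{0\}$.
2. Let $a_j$ minimize $\mathcal L_2$ over $V_j$.
3. Put $T_{ij}=\operatorname{median}_{b=3,4,5}\{\mathcal L_b(a_i)-\mathcal L_b(a_j)\}+D_i-D_j$. Let $\hat\jmath$ be the smallest minimizer of $i\mapsto\max_jT_{ij}$, and set $\widehat\alpha_{AS}=a_{\hat\jmath}$.

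Step 3 is a penalized form of the median-of-means comparisons of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Because the Hölder balls are nested, one candidate for each dyadic dimension is enough. A median of three then controls all the comparisons, which is why no logarithm appears.

**Theorem 4.1.** *Let $0<p\le q$, $L>0$, $\sigma>0$ and $n\ge5$.*

(i) *Suppose that $k^{\min(p,1)}\ge n^{1/2}$ and $h\ge1/\nu$. Under* (A.1′), (A.2) *and* (A.3),
$$E\|\widehat\alpha_{AS}-\alpha\|_\Gamma^2\le C\Big(r_n(p,\Gamma)+\frac{R^2}n\Big).$$

(ii) *Let the design be arbitrary with $E\|X\|^2<\infty$, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$. Every estimator $\widetilde\alpha$, even one that uses $p$, $L$, $\sigma$ and the design, satisfies*
$$\sup_{\alpha\in\mathcal H_p(L)}E\|\widetilde\alpha-\alpha\|_\Gamma^2\ge c\,r_n(p,\Gamma).$$

*The constants depend only on $p,q,L,\sigma$.*

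**Corollary 4.1.** *Let $0<p\le q$, and let $k$ satisfy the conditions of Theorem* 4.1 (i).

(i) *For every design satisfying* (A.1) *with $\Gamma\ne0$, the maximal risk of $\widehat\alpha_{AS}$ and the minimax risk under* (A.2)–(A.3) *are both of order $r_n(p,\Gamma)$.*

(ii) *If $\lambda_j=O(j^{-a})$ with $a\ge1$, then $r_n(p,\Gamma)=O(n^{-(2p+a)/(2p+a+1)})$. Under* (A.1)–(A.3), *the risk of $\widehat\alpha_{AS}$ is $O(n^{-(2p+1)/(2p+2)})$ uniformly in the design. This is the minimax rate over $\mathcal M$.*

(iii) *There is a design with $\|X\|=1$ and $\lambda_j\asymp j^{-2}$ for which $r_n(p,\Gamma)\asymp n^{-(4p+3)/(4p+4)}$. For this design, standard normal errors and integer $p$, the minimax risk over the unit ball of the Sobolev space $W_2^p$ is at least $cn^{-(4p+2)/(4p+3)}$.*

The next result shows that a data-driven choice of the parameters in (5) cannot give the guarantee of Theorem 4.1 (i).

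**Proposition 4.1.** *Let $0<p\le q$, and let the errors be standard normal and independent of the curves. For each large $n$ there are a centered design with $\|X\|\le1$ and an $\alpha\in\mathcal H_p$ such that $r_n(p,\Gamma)\le C/n$ and, with probability tending to one,*
$$\inf_{k\ge1,\ \rho>0,\ 0\le m\le q}\|\widehat\alpha_{PS}-\alpha\|_\Gamma^2\ge c\,n^{-1+1/(8p+2)} .$$
*This holds for every choice of minimizer in* (5), *and also if* (5) *is minimized over $W_2^m$.*

**Remark 3.** For large $n$, the conditions on $k$ hold for each $p\ge1$ if $k\ge n^{1/2}$. They hold for each $p>0$ if $\log k/\log n\to\infty$. There is no upper restriction on $k$.

**Remark 4.** A Gaussian design satisfies (A.1′) for large $n$ with $R=\log n$, so the remainder is then $(\log n)^2/n$. The term $R^2/n$ cannot be removed in general. Let $X$ be the constant function $\pm R$ with probability $1/n$, and zero otherwise. Then $r_n\le1/n$. All the observed curves vanish with probability at least $1/4$, so the maximal risk over $\alpha\equiv\pm L$ is at least $L^2R^2/(4n)$.

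## 5. Proof of Theorem 3.1

The first four lemmas are also used in Section 6. From the definition of $\Omega$,

$$\sup_{\beta\in\mathcal H_p}\Omega(\beta)\le C_pR^2,\qquad\Omega(\beta)\le R^2\big(\|\beta\|^2+2\|\beta'\|^2\big).\tag{7}$$

Indeed $\|\beta-E_\ell\beta\|$ is at most $2^{-\ell\min(p,1)}$ in the first case, and at most $2^{-\ell}\|\beta'\|$ for absolutely continuous $\beta$.

For $N\le n$ observations, put $Q(\beta)=\sum_{i\le N}\langle\beta,\widetilde X_i\rangle^2+\Omega(\beta)$ and $\bar Q=EQ$.

**Lemma 5.1.** *There is a function $\zeta\ge1$ of the curves such that $P(\zeta>3+2t)\le2e^{-t}$ for $t\ge0$, and $\zeta^{-1}\bar Q(\beta)\le Q(\beta)\le\zeta\bar Q(\beta)$ whenever $\Omega(\beta)<\infty$.*

**Proof.** In the Haar basis, $\Omega/R^2$ is diagonal. Its entry is $1$ for the constant function and $\ell+2$ for each of the $2^\ell$ functions of level $\ell$. Its leading $d\times d$ block $\Lambda$ therefore satisfies $\Lambda\succeq I$ and $\mathrm{tr}\,e^{-\Lambda}\le1$.

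Let $x_i$ contain the first $d$ coordinates of $\widetilde X_i/R$. Put $\widehat M=\sum x_ix_i^\top$ and $M=E\widehat M$. Since $|x_i|\le1$,
$$\log Ee^{\pm x_ix_i^\top}\preceq(e^{\pm1}-1)Ex_ix_i^\top .$$
For independent bounded symmetric matrices $Z_i$ and a fixed symmetric $A$, iteration of Corollary 3.3 of Tropp (2012) gives
$$E\,\mathrm{tr}\exp\Big(A+\sum Z_i\Big)\le\mathrm{tr}\exp\Big(A+\sum\log Ee^{Z_i}\Big).$$
Hence both $(1-e^{-1})M-\widehat M-\Lambda$ and $\widehat M-(e-1)M-\Lambda$ have expected trace exponential at most one.

Let $\xi_d$ be the maximum of zero and all their eigenvalues. Then $P(\xi_d>t)\le2e^{-t}$. Each of $M+\Lambda$ and $\widehat M+\Lambda$ is at most $3+2\xi_d$ times the other. The sequence $\xi_d$ is nondecreasing, so we may take $\zeta=3+2\sup_d\xi_d$ and let $d\to\infty$. ∎

**Lemma 5.2.** *Assume* (A.1′) *and* (A.2). *Let $V$ be a fixed finite-dimensional space of functions, with a Euclidean norm $|\cdot|$ such that $R\|\beta\|\le\tau|\beta|$. Let $U(x)\in V$ represent the functional $\beta\mapsto\langle\beta,x\rangle$. Put*
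$$t=NE|U(\widetilde X)|^2,\qquad W=\Big|\sum_{i\le N}\varepsilon_iU(\widetilde X_i)\Big|^2 .$$
*Then $E(\zeta^2W)\le C\sigma^2(t+\tau^2)$ for an absolute constant $C$.*

**Proof.** Put $U_i=U(\widetilde X_i)$ and $g_i=E(\varepsilon_i\mid X_i)$. Then $|U_i|\le\tau$, $|g_i|\le\sigma$, and
$$E(W\mid X_1,\dots,X_N)\le\Big|\sum g_iU_i\Big|^2+\sigma^2\sum|U_i|^2 .\tag{8}$$
By (A.2), $\mu=Eg_1U_1=-E[g_1U(X_1)\mathbf 1\{\|X_1\|>R\}]$. So $|\mu|\le\sigma\tau/n$ by (A.1′). The vectors $Z_i=g_iU_i-\mu$ are independent and centered, whence
$$E\Big|\sum Z_i\Big|^4\le3\Big(\sum E|Z_i|^2\Big)^2+\sum E|Z_i|^4\le\sigma^4(3t^2+4\tau^2t).$$
Also $E(\sum|U_i|^2)^2\le t^2+\tau^2t$. Thus the right side of (8) has $L^2(P)$ norm at most $C\sigma^2(t+\tau^2)$. The Cauchy–Schwarz inequality and $E\zeta^4\le C$ finish the proof. ∎

**Lemma 5.3.** *Let $0<p\le q$ and $\alpha\in\mathcal H_p(L)$. There is an $s\in S_{qk}\cap\mathcal H_p(CL)$ such that $\|\alpha-s\|_\infty\le CLk^{-p}$ and $\|s^{(i)}\|_\infty\le CLk^{(i-p)_+}$ for $i\le q$. The constant depends only on $q$.*

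**Proof.** By Theorem XII.1 of de Boor (1978), the uniform distance from $\alpha$ to $S_{qk}$ is at most $Ck^{-p'}$ times the modulus of continuity of $\alpha^{(p')}$ at $1/k$. This gives $s$ with $\|\alpha-s\|_\infty\le CLk^{-p}$.

On a knot interval, let $P$ be the Taylor polynomial of $\alpha$ of degree $p'$ at an endpoint. Then $|s-P|\le CLk^{-p}$ there, and Markov's inequality for polynomials gives $|(s-P)^{(i)}|\le CLk^{i-p}$. It follows that $|(s-\alpha)^{(i)}|\le CLk^{i-p}$ for $i\le p'$, and $|s^{(i)}|\le CLk^{i-p}$ for $p'<i\le q$.

The Hölder bound for $s^{(p')}$ follows from the case $i=p'$ when $|x-y|>1/k$, and from the case $i=p'+1$ otherwise. ∎

Let $\varphi$ be the derivative of order $q+1$ of a $C^\infty$ function supported in $[1/4,3/4]$, normalized so that $\|\varphi\|=1$. Put
$$\varphi_{J,i}(t)=J^{1/2}\varphi(Jt-i+1),\qquad i=1,\dots,J .$$
These functions are orthonormal. The $i$th one is supported in the cell $[(i-1)/J,i/J]$ and is orthogonal to polynomials of degree at most $q$.

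**Lemma 5.4.** *Let $0<p\le q$ and $0\le m\le q$. The following hold with constants depending only on $p$ and $q$.*

(i) *For $\beta\in\mathcal H_p$, $|\langle\beta,\varphi_{J,i}\rangle|\le CJ^{-p-1/2}$. Conversely, $\sum_iz_i\varphi_{J,i}\in\mathcal H_p$ if $\max_i|z_i|\le cJ^{-p-1/2}$.*

(ii) *For $\beta\in W_2^m$, $\sum_i\langle\beta,\varphi_{J,i}\rangle^2\le CJ^{-2m}\|\beta^{(m)}\|^2$.*

(iii) *There is a constant $A_0\ge1$ such that, if $k\ge A_0J$, the space $S_{qk}$ contains a function $s_i$ supported in the $i$th cell with $\langle s_i,\varphi_{J,i}\rangle=1$ and $\|s_i^{(m)}\|\le CJ^m$.*

**Proof.** The first claim of (i), and (ii), follow by subtracting a Taylor polynomial on each cell. In the second claim of (i), the $l$th derivative of the sum is bounded by a small multiple of $J^{l-p}$ for $l\le p'+1$. We conclude as in Lemma 5.3.

For (iii), let $B_q$ be the cardinal B-spline of degree $q$, and put $s(t)=\sum_j\varphi_{J,i}(j/k)B_q(kt-j)$. If $k\ge4(q+1)J$, then $s$ is supported in the cell. Partition of unity gives $\|s-\varphi_{J,i}\|\le CJ/k$. The difference formula for derivatives of B-splines gives $\|s^{(m)}\|_\infty\le\|\varphi_{J,i}^{(m)}\|_\infty$. For $A_0$ large we have $\langle s,\varphi_{J,i}\rangle\ge1/2$, and we normalize $s$. ∎

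**Proof of Theorem 3.1 (i).** Put $F(\beta)=n\|\beta\|_n^2+n\rho\|\beta^{(m)}\|^2$ and $\bar F=EF$.

Write $\beta=\pi+\eta$, where $\pi$ is the Taylor polynomial of degree $m-1$ at zero. Both $\|\eta\|$ and $\|\eta'\|$ are at most $\|\beta^{(m)}\|$. By (A.4),
$$\|\pi\|+\|\pi'\|\le C\|\pi\|_\Gamma\le C(\|\beta\|_\Gamma+R\|\eta\|).$$
So (7) and $n\rho\ge1$ give
$$\Omega(\beta)\le C_*\big(\|\beta\|_\Gamma^2+\|\beta^{(m)}\|^2\big)\le C_*\bar F(\beta).\tag{9}$$

Apply Lemma 5.1 with $N=n$, and let $\mathcal E=\{2C_*\zeta\le n\}$. Then $P(\mathcal E^c)\le Ce^{-cn}$. Insert the first inequality of (9) in $n\|\beta\|_\Gamma^2\le\zeta(n\|\beta\|_n^2+\Omega(\beta))$. On $\mathcal E$ the term $\zeta C_*\|\beta\|_\Gamma^2$ is absorbed by the left side, and we get $\bar F\le C\zeta F$. In particular the minimizer is unique.

Next, there is an $s\in S_{qk}$ with
$$A(s):=R^2\|\alpha-s\|^2+\rho\|s^{(m)}\|^2\le C\big(k^{-2p}+\rho^{\min(1,p/m)}\big).\tag{10}$$
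If $m\le p$ or $k\le\rho^{-1/(2m)}$, this follows directly from Lemma 5.3. Otherwise put $J=\lfloor\rho^{-1/(2m)}\rfloor\le k$. Lemma 5.3 gives $g\in S_{qJ}\cap\mathcal H_m(CJ^{m-p})$ with $\|\alpha-g\|\le CJ^{-p}$. Applied to $g$, it gives $s\in S_{qk}$ with $\|g-s\|\le CJ^{-p}$ and $\|s^{(m)}\|\le CJ^{m-p}$. This proves (10).

Let $\delta=\widehat\alpha_{PS}-s$. The normal equations give
$$F(\delta)=\sum_i\big(\varepsilon_i+\langle\alpha-s,X_i\rangle\big)\langle\delta,X_i\rangle-n\rho\langle s^{(m)},\delta^{(m)}\rangle\le\sqrt{W\bar F(\delta)}+\sqrt{nA(s)F(\delta)} .$$
Here $W$ is as in Lemma 5.2, for $V=S_{qk}$ with the norm $\bar F^{1/2}$. By (9) we may take $\tau^2=C_*$. Therefore, on $\mathcal E$,
$$n\|\delta\|_\Gamma^2\le\bar F(\delta)\le C\zeta^2\big(W+nA(s)\big).\tag{11}$$

It remains to bound $t=nE|U(X)|^2$. Each vector of an $\bar F$-orthonormal basis contributes at most one to $t$, so $t\le q+k$. For $J\ge1$, let $V^\circ$ consist of the elements of $S_{qk}$ orthogonal in $L^2$ to all piecewise polynomials of degree less than $m$ on $J$ equal cells. Its codimension is at most $mJ$, and $\|\beta\|\le J^{-m}\|\beta^{(m)}\|$ on $V^\circ$. The projection of $U(X)$ on $V^\circ$ thus has squared norm at most $R^2J^{-2m}/(n\rho)$. Hence
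$$t\le mJ+R^2J^{-2m}/\rho .$$
Take $J=\lceil\rho^{-1/(2m+1)}\rceil$. Then (10), (11) and Lemma 5.2 prove the claim.

For the case $m=0$ in Remark 1, the inequality $\|\beta'\|\le Ck\|\beta\|$ on $S_{qk}$ gives $\Omega(\beta)\le C\log(2k)\|\beta\|^2\le Cn\rho\|\beta\|^2$. So $\bar F\le C\zeta F$ always, $t\le\min(q+k,R^2/\rho)$, and the rest is unchanged. ∎

**Proof of Theorem 3.1 (ii).** Let $\pi_0,\pi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. In each model below, $X$ is uniform on $\{\pm\pi_0,\dots,\pm\pi_{m-1}\}$ with probability $1/2$. Otherwise $X=\pm X^*$ with a fair sign. This ensures (A.4).

Put $u_J=J^{-1/2}\sum_i\varphi_{J,i}$ and $\gamma_J=cJ^{-p}$, so that $\gamma_Ju_J\in\mathcal H_p$. Modulo polynomials of degree less than $m$, the estimator is unique and linear in the responses. Let $\bar\alpha$ be its value for noise-free responses. If $u$ is orthogonal to those polynomials, then $\langle\widehat\alpha_{PS}-\bar\alpha,u\rangle$ is symmetric given the curves.

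(a) *The term $k^{-2p}$.* Take $X^*=u_k$ and $\alpha=\gamma_ku_k$. Since $u_k\perp S_{qk}$, the squared error is at least $\gamma_k^2/2$, for every $\rho>0$.

(b) *The term $\rho^{\min(1,p/m)}$.* Take $X^*=au_J$ and $\alpha=\gamma_Ju_J$. Comparison with $\beta=0$ in (5) gives $\rho\|\bar\alpha^{(m)}\|^2\le a^2\gamma_J^2$. By Lemma 5.4 (ii), $\langle\bar\alpha,u_J\rangle\le\gamma_J/2$ provided $a^2\le c\rho J^{2m}$ with $c$ small. The squared error is then at least $a^2\gamma_J^2/8$ with probability at least $1/2$.

If $m\le p$, choose $J=1$ and $a^2=c\rho$. If $m>p$, choose $J=\lceil\rho^{-1/(2m)}\rceil$ and $a^2=c$. For $\rho>1$, the model chosen for $\rho=1$ gives an error bounded away from zero.

(c) *The variance term.* Let $0<\rho\le1$ and
$$J=\big\lfloor\min\{k/A_0,\ \max(\rho,1/n)^{-1/(2m+1)}\}\big\rfloor\le n^{1/3}.$$
If $J=0$, then (a) already gives a constant lower bound. Otherwise take $\alpha=0$ and $X^*$ uniform on the $\varphi_{J,i}$. By Chernoff's bound, with probability tending to one each direction is drawn between half and twice its expected number of times. Then $\frac12\|\cdot\|_\Gamma^2\le\|\cdot\|_n^2\le2\|\cdot\|_\Gamma^2$.

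For $s=\sum z_is_i$, with $s_i$ from Lemma 5.4 (iii), we have $\|s\|_n^2\ge|z|^2/(4J)$ and $\rho\|s^{(m)}\|^2\le C|z|^2/J$. So $F(s)\le Cn\|s\|_n^2$. The hat matrix $\mathbf H$ satisfies
$$y^\top\mathbf Hy=\max_{\beta\in S_{qk}}\Big\{2\sum_ly_l\langle\beta,X_l\rangle-F(\beta)\Big\}.$$
It follows that $y^\top\mathbf Hy\ge c|y|^2$ on the $J$-dimensional space of vectors $y=(\langle s,X_l\rangle)_l$. Thus $\mathbf H$ has $J$ eigenvalues at least $c$, and $n\|\widehat\alpha_{PS}\|_n^2$ is stochastically larger than $c^2\chi_J^2$. The squared error is therefore at least $cJ/n$ with probability bounded away from zero.

Choosing the model that corresponds to the largest term of (3) proves (ii). ∎

**Proof of Corollary 3.1.** If the minimum in (3) is $k$, then $\Psi_n\ge cn^{-2p/(2p+1)}$. For $m\le p$ this order is achieved by $k\asymp n^{1/(2p+1)}$ and $\rho=n^{-2p/(2p+1)}$. In the other case, take $k$ large and balance the two remaining terms subject to $\rho\ge1/n$. This gives the order $n^{-(2m+1)/(2m+2)}$ for $m\le p$, and $n^{-\kappa}$ for $m>p$. When $m>p$ the first case cannot do better, since $\rho^{p/m}\ge n^{-p/m}$ and $2p<p(2m+1)/m$. This proves the first assertion.

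For $\rho>1$, use (b). For $\rho<1/n$ and $m\le p$, (a) and (c) give the lower bound
$$c\big(k^{-2p}+n^{-1}\min\{k,n^{1/(2m+1)}\}\big)\ge cn^{-\kappa}.$$

Finally let $\rho<1/n$ and $m>p$. Put $J=\lceil n^{1/(2m)}\rceil$ and $\delta=An^{-1/2}$, where $A$ is a large constant. Take $\alpha=\gamma_Ju_J$. Let $X^*=\pi_m$ with probability $2/n$, and $X^*=(u_J+\delta\pi_m)/2$ otherwise. For large $n$, with probability at least $1/4$, the first curve is never drawn and the second is drawn at least $n/4$ times.

On this event the spline $(\gamma_J/\delta)\pi_m$ fits the noise-free responses exactly. Comparing it with $\bar\alpha$ in (5) gives
$$\|\bar\alpha^{(m)}\|\le C\gamma_J/\delta,\qquad|\gamma_J-\langle\bar\alpha,u_J+\delta\pi_m\rangle|\le C\sqrt\rho\,\gamma_J/\delta\le C\gamma_J/A .$$
Lemma 5.4 (ii) then gives $|\langle\bar\alpha,u_J\rangle|\le C\gamma_J/A$. For $A$ large, we conclude that $\langle\bar\alpha,\pi_m\rangle\ge\gamma_J/(2\delta)$, whereas $\langle\alpha,\pi_m\rangle=0$. With conditional probability at least $1/2$, the squared error is therefore at least $\gamma_J^2/(4n\delta^2)\ge cn^{-p/m}\ge cn^{-\kappa}$. ∎

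## 6. Proof of Theorem 4.1

We first record some elementary facts. The quantity $w$ is monotone in both arguments, and $w(a\mathcal F,Q)=w(\mathcal F,a^2Q)\le\max(1,a^2)w(\mathcal F,Q)$. If $\mathcal F$ lies in a finite-dimensional space $S$, orthogonal projection shows that we may restrict to $V\subset S$. In that case
$$w(\mathcal F,Q+Q')\le w(\mathcal F,Q)+\sup_{\mathcal F}Q'.\tag{12}$$
To see this, equip $S\times S$ with the form $Q\oplus Q'$, approximate $(\beta,\beta)$ by $V\times\{0\}$, and project that space onto the diagonal.

We also have, uniformly in $k$,
$$S_{p'+1,k}\cap\mathcal H_p\ \subset\ \mathcal B_p\ \subset\ \mathcal H_p(C_p).\tag{13}$$
The first inclusion is immediate, and so is the second when $\nu=1$. For $\nu<1$ we use the argument of Ciesielski (1960). The expansion of $g=\beta^{(p')}$ in hat functions gives
$$|g(x)-g(y)|\le|x-y|+2\sum_{\ell\ge0}2^{-\ell\nu}\min(1,2^\ell|x-y|)\le C_\nu|x-y|^\nu ,$$
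and the lower derivatives are bounded by integration.

In the next two lemmas, $K$ is a positive semidefinite $d\times d$ matrix, identified with its quadratic form. We write $\Theta=[-1,1]^d$ and $\mathrm{df}=\mathrm{df}(K)$.

**Lemma 6.1.** *We have $\dim V(K)\le2\,\mathrm{df}$. Every $\theta\in\Theta$ is within squared $K$-distance $2\,\mathrm{df}$ of $V(K)$. In particular $w(\Theta,K)\le4\,\mathrm{df}$.*

**Proof.** The gradient of the objective in (6) is $B=K^{1/2}(I+G)^{-1}K^{1/2}$. The problem is strictly feasible. By the Karush–Kuhn–Tucker conditions, there is a diagonal matrix $\Delta\succeq0$ with
$$B\preceq\Delta,\qquad B\Sigma=\Delta\Sigma,\qquad\Delta_{jj}\Sigma_{jj}=\Delta_{jj}.\tag{14}$$
Hence $\mathrm{tr}\,\Delta=\mathrm{tr}\,B\Sigma=\mathrm{df}$.

Let $\Pi$ be the spectral projection of $G$ for the eigenvalues exceeding one. Its rank is at most $2\,\mathrm{df}$, and $K^{1/2}$ maps $V(K)$ bijectively onto its range. Since $I-\Pi\preceq2(I+G)^{-1}$,
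$$|(I-\Pi)K^{1/2}\theta|^2\le2\theta^\top B\theta\le2\theta^\top\Delta\theta\le2\,\mathrm{df}.\qquad∎$$

The prior in the next proof is a random walk whose coordinates are frozen near the faces of the cube, a device from discrepancy theory (Bansal (2010), Lovett and Meka (2015)). The last step combines sub-Gaussianity with mutual information, as in Russo and Zou (2016).

**Lemma 6.2.** *Let $(P_\theta)_{\theta\in\Theta}$ be an experiment whose Kullback–Leibler divergences satisfy $\mathrm{KL}(P_\theta,P_0)\le\theta^\top K\theta/2$. Every estimator of $K^{1/2}\theta$ has maximal quadratic risk at least $\mathrm{df}/14$. Consequently $\mathrm{df}\le14\,w(\Theta,K)$.*

**Proof.** We may assume $\mathrm{df}>0$. For a coordinate projection $P$, put
$$Z=P\Sigma^{1/2},\qquad S_P=Z(I+Z^\top KZ)^{-1}Z^\top .$$
Then $S_P\preceq P\Sigma P$ and $K^{1/2}S_PK^{1/2}\preceq I$. By (14),
$$Z^\top BZ\preceq Z^\top\Delta Z\preceq\Sigma^{1/2}\Delta\Sigma^{1/2}=\Sigma^{1/2}B\Sigma^{1/2}\preceq I .$$
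Let $f(x)=x/(1+x)$. Using $K\succeq B$, then $f(x)\ge x/2$ on $[0,1]$, and then the Cauchy–Schwarz inequality, we get
$$\mathrm{tr}\,KS_P=\mathrm{tr}f(Z^\top KZ)\ge\tfrac12\mathrm{tr}\,Z^\top BZ\ge\frac{(\mathrm{tr}\,Z^\top B\Sigma^{1/2})^2}{2\,\mathrm{tr}\,B\Sigma}=\frac{(\mathrm{tr}\,P\Delta)^2}{2\,\mathrm{df}} .\tag{15}$$
The last equality uses (14).

Let $T$ be a large integer and $\delta^2=1/(2T)$. Let $\omega_1,\dots,\omega_T$ be independent and uniform on $\{-1,1\}^d$. Starting from $\theta_0=0$, define
$$\theta_{t+1}=\theta_t+\delta S_{P_t}^{1/2}\omega_{t+1},$$
where $P_t$ projects on the coordinates $j$ with $|\theta_{t,j}|\le1-\delta\sqrt d$. Row $j$ of $S_P^{1/2}$ has squared norm at most $P_{jj}$. So the walk stays in $\Theta$, and $E\theta_{t,j}^2\le t\delta^2$. Chebyshev's inequality gives
$$E\,\mathrm{tr}\,P_t\Delta\ge\mathrm{df}\,\big\{1-t\delta^2(1-\delta\sqrt d)^{-2}\big\}.$$

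Put $x=K^{1/2}\theta_T$. Then $E|x|^2=\delta^2\sum_{t<T}E\,\mathrm{tr}\,KS_{P_t}$. By (15) and Jensen's inequality,
$$\liminf_{T\to\infty}E|x|^2\ge\frac{\mathrm{df}}2\int_0^{1/2}(1-u)^2du=\frac7{48}\,\mathrm{df}.$$
Fix $T$ such that $E|x|^2\ge\mathrm{df}/7$. Conditioning step by step and using $K^{1/2}S_PK^{1/2}\preceq I$, we also get $Ee^{u^\top x}\le e^{|u|^2/4}$ for every $u\in\mathbb R^d$.

Take the law of $\theta_T$ as the prior, and let $\hat x$ be the posterior mean of $x$. By the variational formula for relative entropy, the divergence of the posterior from the prior is at least
$$\sup_u\{u^\top\hat x-|u|^2/4\}=|\hat x|^2 .$$
The expectation of this divergence is the mutual information, which is at most $E\,\mathrm{KL}(P_{\theta_T},P_0)\le E|x|^2/2$. The Bayes risk therefore satisfies
$$E|x|^2-E|\hat x|^2\ge\tfrac12E|x|^2\ge\mathrm{df}/14 .$$

For the last assertion, take $P_\theta=N(K^{1/2}\theta,I)$ and estimate by projection on $K^{1/2}V$, for an arbitrary subspace $V$. ∎

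**Proof of Theorem 4.1 (i).** Write $r_n=r_n(p,\Gamma)$ and $\bar Q=EQ_b$. Let $\zeta_b$ be given by Lemma 5.1 for block $b$. By (A.1′), $N\|\beta\|_\Gamma^2\le\bar Q(\beta)$. With $e_j=\bar Q(a_j-\alpha)$, it thus suffices to prove
$$Ee_{\hat\jmath}\le C(nr_n+R^2).\tag{16}$$

*Step 1: one of the spaces is good.* Let $\underline p$ be the largest grid point not exceeding $p$. If $p$ is an integer, then $\underline p=p$. Otherwise $h\ge1/\nu$ gives $\underline p>p'$, and the coordinates attached to $p$ and $\underline p$ differ by factors between one and two. In both cases $\mathcal B_{\underline p}\subset2\mathcal B_p\subset\mathcal H_p(C)$. Lemmas 6.2 and 5.1, with (12) and (7), give
$$\mathrm{df}(K_{\underline p})\le14\,w(\mathcal B_{\underline p},Q_1)\le14\,\zeta_1\,w\big(\mathcal B_{\underline p},\,n\|\cdot\|_\Gamma^2+\Omega\big)\le C\zeta_1(nr_n+R^2).$$
Let $j^*$ be the first index with $D_{j^*}\ge\mathrm{df}(K_{\underline p})$. It exists because $\mathrm{df}\le q+k$, and it depends only on block 1. Then
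$$D:=D_{j^*}\le C\zeta_1(nr_n+R^2),\qquad p_{j^*}\le p .\tag{17}$$

Let $q^*=\lceil p_{j^*}\rceil$ and $\tilde p=\min(p,q^*)$. Then $\tilde p\ge p_{j^*}$ and $\tilde p\ge\min(p,1)$. Apply Lemma 5.3 with degree $q^*$ and smoothness $\tilde p$. It gives $s\in S_{q^*k}\cap\mathcal H_{\tilde p}(C)$ with $\|\alpha-s\|^2\le C/n$. By (7), $Q_1(\alpha-s)\le CR^2\le CD$.

By the nesting of the balls and the first inclusion in (13), $s\in C\mathcal B_{p_{j^*}}$. This constant does not depend on $p_{j^*}$. Lemma 6.1 now shows that
$$\dim V_{j^*}\le2D,\qquad\bar Q(\alpha-v)\le\zeta_1Q_1(\alpha-v)\le C\zeta_1D\quad\text{for some }v\in V_{j^*}.\tag{18}$$

*Step 2: the fit in that space.* Let $\Omega(\cdot,\cdot)$ be the bilinear form of $\Omega$. We have
$$\mathcal L_b(\alpha+\beta)-\mathcal L_b(\alpha)=Q_b(\beta)-2\Lambda_b(\beta),\qquad\Lambda_b(\beta)=\sum_{i\in I_b}\varepsilon_i\langle\beta,\widetilde X_i\rangle-\Omega(\alpha,\beta).$$
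For a finite-dimensional space $V$ on which $\Omega$ is finite, put $\chi_b(V)=\sup\{\Lambda_b(\beta)^2:\beta\in V,\ Q_b(\beta)\le1\}$. Then, for $\beta\in V$,
$$\tfrac12Q_b(\beta)-2\chi_b(V)\le\mathcal L_b(\alpha+\beta)-\mathcal L_b(\alpha)\le2Q_b(\beta)+\chi_b(V).\tag{19}$$

Apply Lemma 5.2 to a fixed $V$ with the norm $\bar Q^{1/2}$, for which $\tau=1$ and $t\le\dim V$. Since $\chi_b(V)\le2\zeta_bW+2\Omega(\alpha)$, we obtain
$$E[\zeta_b\chi_b(V)]\le C(\dim V+R^2).\tag{20}$$

Now take $V=V_{j^*}+\mathbb R\alpha$, which is fixed given block 1. Since $\mathcal L_2(a_{j^*})\le\mathcal L_2(v)$, (19) gives
$$Q_2(a_{j^*}-\alpha)\le4Q_2(v-\alpha)+6\chi_2(V).$$
Hence $e_{j^*}\le4\zeta_2^2\bar Q(v-\alpha)+6\zeta_2\chi_2(V)$. By (17), (18) and (20),
$$Ee_{j^*}+ED\le C(nr_n+R^2).\tag{21}$$

*Step 3: the selection.* Condition on blocks 1 and 2, and write $E'$ for the conditional expectation. For $b=3,4,5$, put $\chi_{bj}=\chi_b(\mathbb R(a_j-\alpha))$. Let $\mu_j$ be the median of these three numbers. Put $\zeta=\zeta_3\zeta_4\zeta_5$ and
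$$\Xi=D+2\zeta e_{j^*}+\sum_{b=3}^5\chi_{bj^*}+\sum_j(2\mu_j-D_j)_+ .$$
By (19), $T_{jj^*}\ge e_j/(2\zeta)-\Xi$ for every $j$. Since $T_{j^*j}=-T_{jj^*}$, the definition of $\hat\jmath$ yields
$$\frac{e_{\hat\jmath}}{2\zeta}-\Xi\le T_{\hat\jmath j^*}\le\max_jT_{j^*j}\le\Xi .$$
Thus $e_{\hat\jmath}\le4\zeta\Xi$.

If $\mu_j>t$, then at least two of the $\chi_{bj}$ exceed $t$. The three blocks are independent, so (20) and Markov's inequality give $E'[\zeta\mathbf 1\{\mu_j>t\}]\le CR^4/t^2$. Integrating in $t$,
$$E'[\zeta(2\mu_j-D_j)_+]\le CR^4/D_j=C2^{-j}R^2 .$$
This is summable in $j$. Using (20) once more, we get $E'(\zeta\Xi)\le C(D+e_{j^*}+R^2)$. With (21), this proves (16). ∎

**Proof of Theorem 4.1 (ii).** Let $k$ be any power of two. By (13), $(L/C_p)\mathcal B_p\subset\mathcal H_p(L)$. This subfamily satisfies the hypothesis of Lemma 6.2, with $K$ the matrix of $nL^2\|\cdot\|_\Gamma^2/(C_p\sigma)^2$. Projecting an estimator on the spline space for $\|\cdot\|_\Gamma$ does not increase its error. So Lemmas 6.1 and 6.2 bound the maximal risk from below by
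$$\frac{\sigma^2}{56n}\,w(\Theta,K)\ge\frac cn\,w\big(\mathcal B_p,\,n\|\cdot\|_\Gamma^2\big).$$
By Lemma 5.3 and (13),
$$nr_n(p,\Gamma)\le Cw\big(\mathcal B_p,\,n\|\cdot\|_\Gamma^2\big)+Cnk^{-2p}E\|X\|^2 .$$
Letting $k\to\infty$ proves the claim. ∎

**Proof of Corollary 4.1.** (i) The span of $\mathcal H_p$ is dense, so $d_0>0$ when $\Gamma\neq0$. Then $r_n\ge\min(1/n,d_0^2)$, and the term $R^2/n$ is absorbed.

(ii) Take for $V$ the sum of $S_{qj}$ and the span of the first $j$ eigenfunctions of $\Gamma$. By Lemma 5.3,
$$r_n\le(2j+q)/n+C\lambda_{j+1}j^{-2p}.$$
Optimizing over $j$ gives both upper bounds, since $\lambda_j\le R^2/j$ under (A.1).

For the lower bound, consider a centered $J$-dimensional cube with half-side $z$. The mean squared distance from its vertices to a $j$-dimensional subspace is at least $(J-j)z^2$. For a design of the form used in (c) of Section 5, Lemma 5.4 (i) therefore gives $r_n\ge c\min(J/n,J^{-2p-1})$. Take $J\asymp n^{1/(2p+2)}$ and apply Theorem 4.1 (ii).

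(iii) With independent fair signs, let
$$X=\sum_{\ell\ge1}2^{-\ell}\sum_{2^\ell<i\le2^{\ell+1}}\pm\varphi_{4^\ell,i}.$$
The supports are disjoint. So $\|X\|=1$, and $\Gamma$ has the eigenvalue $4^{-\ell}$ with multiplicity $2^\ell$. By Lemma 5.4 (i), the span of the first $\ell$ levels gives $r_n\le C(2^\ell/n+2^{-\ell(4p+3)})$. The cube argument at level $\ell$ gives $r_n\ge c\min(2^\ell/n,2^{-\ell(4p+3)})$. Take $2^\ell\asymp n^{1/(4p+4)}$.

The Sobolev ball contains the cube at level $\ell$ with half-side $c4^{-\ell p}2^{-\ell/2}$. Apply Lemma 6.2 with $K=cn2^{-\ell(4p+3)}I$ and $2^\ell\asymp n^{1/(4p+3)}$. Then $\mathrm{df}\asymp2^\ell$, which gives the lower bound $c2^\ell/n$. ∎

**Proof of Proposition 4.1.** Put $M=\lfloor c_1n^{1/(8p+2)}\rfloor$ with $c_1$ small, and $J=3M^2$. We use three kinds of directions with disjoint supports.

The first are $\varphi_i=\varphi_{J,i}$, $i\le M$. The second is $u=M^{-1}\sum_{M^2<i\le2M^2}\varphi_{J,i}$. With $\gamma=cJ^{-p}$ we have $\gamma u\in\mathcal H_p(1/2)$.

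For the third, note that the spaces $S_{qk}$ with $k<A_0J$ have total dimension at most $CJ^2$. Take $J'\asymp J^2$, a multiple of three that is at least six times this dimension. Consider the vectors $z\in[-1,1]^{J'/3}$ for which $\sum_{i>2J'/3}z_i\varphi_{J',i}$ is orthogonal to all these spaces. A vertex of this polytope has at least $J'/6$ coordinates equal to $\pm1$. By Lemma 5.4 (i), we obtain $\alpha_0\in\mathcal H_p(1/2)$, supported in $[2/3,1]$ and orthogonal to these spaces, with $\|\alpha_0\|\ge cJ^{-2p}$.

Let $\alpha=\alpha_0+\gamma u$. Let $X$ be uniform on $2(M+2)$ curves, namely pairs of opposite multiples of $\alpha_0$, $u$ and the $\varphi_i$. Scale them so that the corresponding eigenvalues of $\Gamma$ are
$$\frac M{n\|\alpha_0\|^2},\qquad\lambda=\frac M{n\gamma^2},\qquad A_2\lambda ,$$
where the constant $A_2$ is chosen below. Then $\|X\|^2\le C(M^{8p+2}+A_2M^{4p+2})/n\le1$ for large $n$. Taking $V=\mathrm{span}(\alpha_0,u)$ in (4) gives
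$$r_n\le2/n+CA_2\lambda MJ^{-2p-1}\le C/n .$$

Let $\alpha+\eta$ be the least squares estimator in the span of the $M+2$ directions. Let $\eta_1$ be the component of $\eta$ along the $\varphi_i$. When every direction is drawn, $n\|\eta\|_n^2$ and $n\|\eta_1\|_n^2$ are conditionally $\chi^2_{M+2}$ and $\chi^2_M$. So, with probability tending to one,
$$\tfrac12\|\cdot\|_\Gamma^2\le\|\cdot\|_n^2\le2\|\cdot\|_\Gamma^2,\qquad\|\eta\|_n^2\le2M/n,\qquad\|\eta_1\|_n^2\ge M/(2n).$$

Work on this event, and let $\widehat\alpha$ minimize (5) for any $(k,\rho,m)$. Up to an additive constant, (5) equals $\|\beta-\alpha-\eta\|_n^2+\rho\|\beta^{(m)}\|^2$. Comparison with $\beta=0$ gives $\rho\|\widehat\alpha^{(m)}\|^2\le12M/n$. There are three cases.

If $k<A_0J$, then $\widehat\alpha\perp\alpha_0$, and the squared error is at least $M/n$.

If $\rho\ge A_1\lambda J^{-2m}$ with $A_1$ a large constant, Lemma 5.4 (ii) gives $\langle\widehat\alpha,u\rangle^2\le C\gamma^2/A_1\le\gamma^2/4$. The squared error is at least $M/(4n)$.

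In the remaining case, put $s=\sum_{i\le M}\langle\eta,\varphi_i\rangle s_i$, with $s_i$ from Lemma 5.4 (iii). Then $\langle s,X\rangle=\langle\eta_1,X\rangle$ a.s., and $\rho\|s^{(m)}\|^2\le C(A_1/A_2)\|\eta_1\|_n^2$. The normal equation in the direction $s$ gives
$$\|\eta_1\|_n^2-\langle\widehat\alpha-\alpha,\eta_1\rangle_n=\rho\langle\widehat\alpha^{(m)},s^{(m)}\rangle\le C\sqrt{A_1/A_2}\,\|\eta_1\|_n^2 .$$
Choose $A_2$ so that $C\sqrt{A_1/A_2}\le1/2$. Then $\|\widehat\alpha-\alpha\|_n\ge\|\eta_1\|_n/2$, and the squared error is at least $M/(16n)$.

For minimization over $W_2^m$, only the last two cases occur, with $s_i=\varphi_i$. ∎
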